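# Learning Ordered Binary Decision Diagrams with an Unknown Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that ordered binary decision diagrams (obdds) can be learned in quasi-polynomial time when the variable ordering is not given. The algorithm uses only membership queries. If the target has $m$ variables and an obdd of size $n$ under some ordering, the algorithm outputs a circuit with error at most $\varepsilon$, under any given product distribution, in time $2^{\mathrm{polylog}(nm/\varepsilon)}$. Neither bounded width nor genericity is assumed. The result extends to all boolean functions of low rank along an unknown variable tree, and so to sentential decision diagrams and structured d-DNNFs. The algorithm never finds the ordering. It uses a linear program to locate two large sets of variables that interact weakly once the others are fixed, and then it recurses.

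## 1 Introduction

Obdds are a standard representation of boolean functions, and they are easy to learn once a variable ordering is fixed. Gavaldà and Guijarro [13] gave a polynomial-time algorithm with membership and equivalence queries, and Nakamura [18] later reduced the number of queries. The same holds for the larger class of multiplicity automata [3]. The cost of these algorithms depends on the size of the target *under the ordering supplied*, which may be exponentially larger than its size under the best one.

The problem left open in [13] is to learn with respect to the best ordering. As observed there, an exact learner whose hypotheses are obdds would also find good orderings. Optimizing the ordering is NP-hard [5], even within any constant factor [22]. This leaves open whether the function can be learned *without* finding a good ordering.

This paper shows that it can, in quasi-polynomial time, if a small error under a product distribution is allowed. For a target with $m$ variables and obdd size $n$ under the best ordering, error $\varepsilon$ is reached in time $2^{\mathrm{polylog}(nm/\varepsilon)}$ using membership queries alone (Corollary 16). The hypothesis is a circuit rather than an obdd. The power of the logarithm is large, and we have not tried to optimize it.

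The result is obtained through a reduction to the problem of finding a *split*. This is a pair of sets $X,Y$, each containing an eighth of the variables, such that the matrix of the target between $X$ and $Y$ is close to low rank for most values of the other variables (Section 3). We then prove that a pair that is not a split has a witness involving only polylogarithmically many variables (Section 4). On so few variables we can test by brute force all the ways in which the hidden ordering might cut them. A linear program combines these tests into a metric in which every witness contains a close pair from $X\times Y$. Two sets that are far apart therefore form a split (Section 5). Spreading metrics of this kind are a tool for approximating linear arrangement problems [11, 15]. In [13] such approximations were derived from learning, and here their methods are used in the opposite direction.

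Earlier algorithms for unknown orderings treat special cases. Raghavan and Wilkins [19] learn branching programs in which each variable labels a single node, and Nakamura [17] learns obdds of width two. Both algorithms are exact and take polynomial time. For the algebraic analogue of obdds, Bhargava, Dutta, Ghosh, and Tengse [4] recover the ordering of a generic program from evaluations over a field, while the worst case of that problem is NP-hard [4, 20]. For quantum states, Cohen [9] recovers the tree of a tree tensor network under a gap promise. To our knowledge, no algorithm with running time $2^{m^{o(1)}}$ was known for learning all polynomial-size obdds of unknown ordering from membership queries, even under the uniform distribution.

## 2 Definitions

It is convenient to let input variables take the values $\pm1$. A *boolean function* is a map $f:\{\pm1\}^V\to\{0,1\}$, and $m=|V|$. A *membership query* returns the value of $f$ at a chosen point of $\{\pm1\}^V$. The *error* of a hypothesis $h$ is $\Pr[h(x)\ne f(x)]$. Random choices are uniform unless stated otherwise. Logarithms are binary, and $\mathrm{polylog}$ denotes a fixed power of the logarithm, up to a constant factor.

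An *obdd* is a branching program with one root and two sinks in which all paths test variables consistently with one ordering, each at most once. Its *size* is its number of nodes.

Let $T$ be a complex-valued function of two-valued variables, and let $S$ be a set of these variables. The *matrix of $T$ at $S$* has a row for each assignment to $S$ and a column for each assignment to the other variables. Its rank is the *rank of $T$ at $S$*. Equivalently, it is the least number of terms in an expression $T=\sum_i g_ih_i$, where $g_i$ depends only on $S$ and $h_i$ only on its complement.

**Definition 1.** A *variable tree* is a rooted binary tree whose leaves are the elements of $V$. A function has *tree rank at most $r$* if, for some variable tree, it has rank at most $r$ at the set of leaves below each node.

This is the bond dimension of tree tensor networks. See [10] for its use as a measure for boolean functions.

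**Fact 2.** *(i) A function with an obdd of size $n$ has tree rank at most $n$. (ii) Fixing variables does not increase tree rank. (iii) If $f$ has tree rank at most $r$ and $m\ge2$, then $f$ has rank at most $r$ at some set $S$ with $m/3\le|S|\le2m/3$.*

*Proof.* For (i), take the tree whose internal nodes are the prefixes of the ordering. A row of the matrix at a prefix is determined by the obdd node reached, and the rank at a single variable is at most $2\le n$. For (ii), prune the tree and pass to submatrices. For (iii), descend from the root to the larger child until at most $2m/3$ leaves remain. □

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix. The product $u\cdot v=\sum_i u_iv_i$ is bilinear, and $u^*$ is the conjugate transpose. For a positive semidefinite matrix $H$, let $\mathrm{top}_R(H)$ be the sum of its $R$ largest eigenvalues (of all of them, if there are fewer), and let $\mathrm{tail}_R(H)=\mathrm{tr}\,H-\mathrm{top}_R(H)$. Recall that $\mathrm{top}_R(H)$ is the maximum of $\mathrm{tr}(\Pi H)$ over orthogonal projections $\Pi$ of rank at most $R$.

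For a set $C$ of variables, $\partial_C$ differentiates once with respect to each variable of $C$. We identify a map $Q:\{\pm1\}^k\to\mathbb C^N$ with its unique multi-affine extension to $\mathbb C^k$. Thus

$$\partial_CQ(x)=\sum_{y\in\{\pm1\}^k}Q(y)\prod_{i\in C}\frac{y_i}2\prod_{i\notin C}\frac{1+x_iy_i}2. \tag{1}$$

**Fact 3.** *Suppose that $\|Q\|\le1$ on $\{\pm1\}^k$, that $p\in[-1,1]^k$, and that $x\in\mathbb C^k$ satisfies $|x_i-p_i|\le\rho\le1/k$ for all $i$. Then $\|\partial_CQ(p)\|\le1$ and $\|\partial_CQ(x)-\partial_CQ(p)\|\le2k\rho$. Moreover, the absolute values of the coefficients in (1) sum to at most $3$.*

*Proof.* These absolute values sum to $1$ at $p$, and to at most $(1+\rho)^k\le3$ at $x$. Expanding $\partial_CQ$ around $p$ bounds the difference by $(1+\rho)^k-1\le2k\rho$. □

## 3 Learning with Given Splits

In this section we reduce learning under the uniform distribution to finding splits.

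Given disjoint sets $X,Y\subseteq V$, we write an input as $(a,b,z)$, where $a$ assigns $X$, $b$ assigns $Y$, and $z$ assigns the remaining variables. Let $f_z$ be the matrix $f_z(a,b)=f(a,b,z)$. Let $\mathrm{res}_R(f_z)$ be the minimum of $\mathbb E_{a,b}(f_z(a,b)-F(a,b))^2$ over real matrices $F$ of rank at most $R$. By the singular value decomposition,

$$\mathrm{res}_R(f_z)=\mathrm{tail}_R\big(\mathbb E_a\,\phi(a)\phi(a)^*\big),\qquad\text{where }\phi(a)=2^{-|Y|/2}f_z(a,\cdot). \tag{2}$$

**Definition 4.** An *$(R,\varepsilon)$-split* of $f$ is a pair of disjoint sets $X,Y$ of size $\lceil m/8\rceil$ such that $\mathbb E_z\,\mathrm{res}_R(f_z)\le\varepsilon$.

A matrix of low rank can be rebuilt from a few rows and columns [14]. We use the same random rows and columns for every $z$, so that each of them is a restriction of $f$ that can be learned recursively. The point requiring care is that the error must grow by only a constant factor per level.

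**Theorem 5.** *Assume that a procedure, given membership queries to a function of tree rank at most $r$ on $m'$ variables, $16<m'\le m$, returns in time $T$ two disjoint sets of size $\lceil m'/8\rceil$. Assume that they form an $(R,\varepsilon)$-split with probability at least $1-\varepsilon$. Then functions of tree rank at most $r$ on $m$ variables can be learned from membership queries with expected error at most $m^{50}\varepsilon$, in time $T\cdot(mR/\varepsilon)^{O(\log m)}$.*

*Proof.* If there are at most 16 variables, query the whole truth table. Otherwise obtain $X,Y$ from the procedure, put $N=\lceil R/\varepsilon\rceil$, and do the following with independent randomness:

- Choose assignments $a_1,\dots,a_N$ to $X$, assignments $b_1,\dots,b_N$ to $Y$, and an index $t\in\{1,\dots,N\}$.
- Recursively learn hypotheses $h_i(b,z)$ for $f(a_i,b,z)$ and $g_j(a,z)$ for $f(a,b_j,z)$.

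On input $(a,b,z)$ the new hypothesis works as follows. Write $u(a')=(g_1(a',z),\dots,g_N(a',z))$ and $y_i=h_i(b,z)$. Starting from $w_1=0$, apply the Widrow–Hoff rule

$$e_i=y_i-w_i\cdot u(a_i),\qquad w_{i+1}=w_i+e_i\,u(a_i)/N,$$

and output 1 if and only if $w_t\cdot u(a)\ge1/2$.

Suppose that $X,Y$ is an $(R,\varepsilon)$-split and that each recursive call has expected error at most $\alpha$. Expectations below include the random input.

We first exhibit a good weight vector. For each $z$, take the row space of a best approximation to $f_z$ of rank at most $R$. Choose a basis $v_1,v_2,\dots$ of this space that is orthonormal under the uniform distribution on $b$. The projection $\Pi_z$ onto it has kernel $\kappa_z(b,b')=\sum_kv_k(b)v_k(b')$, and $\mathbb E_{b,b'}\,\kappa_z^2\le R$. Define $\beta_j=\kappa_z(b,b_j)/N$. Then $\mathbb E\|\beta\|^2\le R/N\le\varepsilon$.

Let $\bar g_z(a,b')$ be the expectation of $g_j(a,z)$ given $b_j=b'$. By Jensen's inequality, $\mathbb E(f_z-\bar g_z)^2\le\alpha$. For a fixed input, $\beta\cdot u(a)$ is an average of $N$ independent terms with mean $(\Pi_z\bar g_z)(a,b)$, where $\Pi_z$ acts on each row. Its variance, averaged over the input, is at most $R/N\le\varepsilon$. Its bias is the sum of the orthogonal terms $f_z-\Pi_zf_z$ and $\Pi_z(f_z-\bar g_z)$, so the mean squared bias is at most $\varepsilon+\alpha$. Hence

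$$\mathbb E\big(f(a,b,z)-\beta\cdot u(a)\big)^2\le\alpha+2\varepsilon.$$

It follows that $\hat e_i=y_i-\beta\cdot u(a_i)$ satisfies $\mathbb E\,\hat e_i^{\,2}\le2\alpha+2(\alpha+2\varepsilon)=4\alpha+4\varepsilon$.

We now use the standard analysis of the rule [8]. Since $\|u(a_i)\|^2\le N$ and $(w_i-\beta)\cdot u(a_i)=\hat e_i-e_i$,

$$\|w_{i+1}-\beta\|^2-\|w_i-\beta\|^2\le\frac{2e_i\hat e_i-e_i^2}N\le\frac{2\hat e_i^{\,2}-e_i^2/2}N.$$

Summing over $i=1,\dots,N$ and taking expectations gives

$$\mathbb E\,e_t^2\le4\,\mathbb E\,\hat e_t^{\,2}+2\,\mathbb E\|\beta\|^2\le16\alpha+18\varepsilon.$$

The vector $w_t$ depends on neither $a_t$ nor $a$, so we may exchange these two assignments. This yields

$$\mathbb E\big(f(a,b,z)-w_t\cdot u(a)\big)^2\le2\alpha+2\,\mathbb E\,e_t^2\le36(\alpha+\varepsilon).$$

Thresholding costs a factor of at most 4, and the procedure fails with probability at most $\varepsilon$. So the new expected error is at most $145(\alpha+\varepsilon)$.

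Each level removes at least an eighth of the variables, so there are at most $6\log m$ levels. By induction the final expected error is at most $290^{6\log m}\varepsilon\le m^{50}\varepsilon$. Each call makes $2N$ recursive calls. Its hypothesis consists of at most $N^2+N$ copies of their hypotheses, together with rational arithmetic of size polynomial in $N$. The time bound follows. □

## 4 Small Witnesses for Large Rank

In this section we prove that large approximate rank can be detected on a few variables. Throughout, $m\ge2$ is an upper bound on the number $k\ge1$ of variables.

**Definition 6.** Vectors $v_i$ are *$\tau$-independent* if $\|\sum_ic_iv_i\|\ge\tau\|c\|$ for all complex vectors $c$. A set $A$ of variables is a *$\tau$-witness* for a multi-affine map $Q$ at a point $x$ if the $2^{|A|}$ vectors $\partial_CQ(x)$, $C\subseteq A$, are $\tau$-independent.

Every subset of a $\tau$-witness is a $\tau$-witness. We need $\tau$ to be at least inverse quasi-polynomial, because membership queries give the derivatives (1) only by sampling. For this reason we look for witnesses for $\phi\phi^*$ rather than for a given map $\phi$. Averages of $\phi$ may cancel almost completely, whereas averages of $\phi\phi^*$ retain their trace.

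For an integer $d\ge1$ and $0<\varepsilon\le1$, put

$$s=\lceil\log m\rceil,\qquad R(d)=2(12m^d+1)^s,\qquad\eta=\frac{\varepsilon}{4sR(d)},\qquad D=\lceil\log(2/\eta^2)\rceil.$$

It is important that $R(d)$ does not depend on $\varepsilon$.

Let $p\in\{0,\pm1\}^k$ have $j$ zero coordinates. A *random successor* of $p$ is obtained by choosing $\lfloor j/2\rfloor$ of these coordinates at random and giving them random signs. Let $p^0=0$, and let $p^{i+1}$ be a random successor of $p^i$. A *random center* is the point $p^i$ for a random $i\in\{0,\dots,s-1\}$.

**Lemma 7.** *Let $\phi:\{\pm1\}^k\to\mathbb C^N$ satisfy $\|\phi\|\le1$, and let $\Psi$ be the multi-affine extension of $a\mapsto\phi(a)\phi(a)^*$. Suppose that $\mathrm{tail}_{R(d)}(\Psi(0))\ge\varepsilon$. Then with probability at least $\eta$ a random center $p$ satisfies*

$$\sum_{|C|\le D}\mathrm{dist}(\partial_C\Psi(p),L)^2\ge\eta^2/2$$

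*for every complex subspace $L$ of matrices with $\dim L<6m^d$.*

*Proof.* Let $p'$ denote a random successor of $p$. The matrices $\Psi(p')$ are positive semidefinite, have norm at most 1, and have mean $\Psi(p)$. Define

$$e(p)=\min_{\dim L<6m^d}\mathbb E\,\mathrm{dist}(\Psi(p'),L)\le1,\qquad R_i=2(12m^d+1)^{s-i}.$$

We claim that, for $0\le i<s$,

$$\mathrm{top}_{R_i}(\Psi(p))\ge\mathbb E\,\mathrm{top}_{R_{i+1}}(\Psi(p'))-2R(d)\,e(p). \tag{3}$$

Take $L$ attaining $e(p)$. Associate with $p'$ the projection of $\Psi(p')$ onto $L$, the number $\mathrm{dist}(\Psi(p'),L)$, and the number $\mathrm{top}_{R_{i+1}}(\Psi(p'))$. This triple lies in a real space of dimension at most $12m^d$. By Carathéodory's theorem, its mean is a convex combination of its values at successors $p'_j$, at most $12m^d+1$ in number, with weights $\lambda_j$.

The first two components give $\|\Psi(p)-\sum_j\lambda_j\Psi(p'_j)\|\le2e(p)$. Let $\Pi$ project onto the span of the top $R_{i+1}$ eigenvectors of all the matrices $\Psi(p'_j)$. Its rank is at most $R_i$, so

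$$\mathrm{top}_{R_i}(\Psi(p))\ge\mathrm{tr}(\Pi\Psi(p))\ge\sum_j\lambda_j\,\mathrm{top}_{R_{i+1}}(\Psi(p'_j))-2\sqrt{R_i}\,e(p).$$

The third component now gives (3).

The point $p^s$ has just one zero coordinate, so $\Psi(p^s)$ has rank at most $2=R_s$. Therefore $\mathbb E\,\mathrm{top}_{R_s}(\Psi(p^s))=\mathrm{tr}\,\Psi(0)$. Applying (3) at $p^0,\dots,p^{s-1}$ and adding, we get $\varepsilon\le2R(d)\sum_{i<s}\mathbb E\,e(p^i)$. So a random center has $\mathbb E\,e(p)\ge2\eta$, and $e(p)\ge\eta$ with probability at least $\eta$.

Fix such a $p$ and any $L$ of dimension less than $6m^d$. If $T$ is the set of coordinates newly fixed in $p'$, then $\Psi(p')=\sum_{C\subseteq T}\partial_C\Psi(p)\prod_{i\in C}p'_i$. Since the products of signs are orthonormal,

$$\eta^2\le\mathbb E\,\mathrm{dist}(\Psi(p'),L)^2=\sum_C\Pr[C\subseteq T]\,\mathrm{dist}(\partial_C\Psi(p),L)^2,$$

where $C$ ranges over sets of zero coordinates of $p$. We have $\Pr[C\subseteq T]\le2^{-|C|}$, and $\sum_C\|\partial_C\Psi(p)\|^2\le1$ by Parseval's identity. Hence the sets with $|C|>D$ contribute at most $2^{-D}\le\eta^2/2$. □

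The next lemma passes from many independent derivatives to a full cube of them. It is an analogue of the Sauer–Shelah lemma and of rank concentration under shifts [1, 12], with the numerical bound that we need. Let $\Omega$ be the set of $(m+1)$-th roots of unity, and put

$$\gamma=3(2m)^D,\qquad\Lambda=4^{D+1}\gamma,\qquad\theta=\Lambda^{-D-1}.$$

**Lemma 8.** *Let $P:\mathbb C^k\to\mathbb C^N$ be multi-affine, let $W\subseteq\mathbb C^N$ be a subspace of dimension $6m^d$, and let $0<\sigma\le1$. Suppose that for all $\xi\in\Omega^k$ we have $\|\partial_CP(\xi)\|\le2$ for every $C$, and*

$$\sum_{|C|\le D}|\partial_CP(\xi)\cdot w|^2\ge\sigma^2\|w\|^2\qquad\text{for every }w\in W. \tag{4}$$

*Put $\tau=\sigma^2\theta^{2D+3}$. Then some set of size $d$ is a $\tau$-witness for $P$ at a fraction at least $\tau$ of the points of $\Omega^k$.*

*Proof.* The idea is to find a polynomial vector $h$ that annihilates all derivatives of $P$ of order below $d$. The derivatives of $h$ then form a triangular system with those of $P$.

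*Choosing $h$.* Let $\mathcal H$ be the space of $W$-valued polynomials of degree less than $m$ in each variable, with squared norm $\mathbb E_\xi\|h(\xi)\|^2$, $\xi\in\Omega^k$. Its dimension is $6m^dm^k$. For $h\in\mathcal H$ define the scalar polynomials

$$J_C=\partial_CP\cdot h.$$

They have degree at most $m$ in each variable. Monomials of such degrees are orthonormal on $\Omega^k$. Consequently, applying $\partial_E$ to $h$ or to $J_C$ multiplies the mean square by at most $m^{2|E|}$.

Let $\mathcal K$ consist of those $h$ for which $J_C$ vanishes identically whenever $|C|<d$. This imposes at most $m^d(m+1)^k\le3m^dm^k$ linear conditions, so $\dim\mathcal K\ge\frac12\dim\mathcal H$. Let $h$ be a random member of an orthonormal basis of $\mathcal K$.

For each fixed $\xi\in\Omega^k$, the sum of $\|h(\xi)\|^2$ over an orthonormal basis of $\mathcal H$ does not depend on the basis. A monomial basis shows that it equals $\dim\mathcal H$. Hence

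$$\mathbb E_h\|h(\xi)\|^2\le2\qquad\text{for every }\xi\in\Omega^k. \tag{5}$$

*Choosing the set.* Let $\mu_C=(\mathbb E_{h,\xi}|J_C(\xi)|^2)^{1/2}$. By (4), $\sum_{|C|\le D}\mu_C^2\ge\sigma^2$. The sum has at most $\gamma^2$ terms, so one of them has $\mu_C\ge\sigma/\gamma\ge\sigma\theta$. Choose $A$ with $|A|\le D$ maximizing $\mu_A\theta^{|A|}$, and write $\mu=\mu_A$. Then

$$\mu\ge\sigma\theta^{D+1},\qquad|A|\ge d,\qquad\mu_C\le\theta\mu\ \text{ for all }C\subsetneq A.$$

*Choosing the point.* With all polynomials evaluated at $\xi$, consider

$$\Xi=|J_A|^2-\frac1{\gamma^2}\sum_{E\subseteq A}\Big(|\partial_EJ_A|^2+\theta^{-2}\sum_{C\subsetneq A}|\partial_EJ_C|^2+\mu^2\|\partial_Eh\|^2\Big).$$

Since $\gamma^2=9\cdot4^Dm^{2D}$, each of the three subtracted parts has mean at most $\mu^2/9$. So $\mathbb E_{h,\xi}\,\Xi\ge2\mu^2/3$. On the other hand, (5) gives $\mathbb E_h\,\Xi\le8$ for every $\xi$. Thus for a fraction at least $\mu^2/12\ge\tau$ of the points $\xi$ there is an $h$ with $\Xi>0$.

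Fix such $\xi$ and $h$, and rescale $h$ so that $J_A(\xi)=1$. At $\xi$ we then have, for all $E\subseteq A$ and $C\subsetneq A$,

$$|\partial_EJ_A|\le\gamma,\qquad|\partial_EJ_C|\le\gamma\theta,\qquad\|\partial_Eh\|\le\gamma/\mu. \tag{6}$$

*Independence.* Let $v=\sum_{C\subseteq A}c_C\,\partial_CP(\xi)$ with $\|c\|=1$. Choose $C_0$ maximizing $|c_C|\Lambda^{|C|}$, and put $c_0=|c_{C_0}|$ and $E=A\setminus C_0$. Then $|c_C|\le\Lambda^Dc_0$ for all $C$, so $c_0\ge(2\Lambda)^{-D}$. Also, $|c_C|\le c_0/\Lambda$ when $C\supsetneq C_0$.

Repeated use of $u\cdot\partial_ih=\partial_i(u\cdot h)-\partial_iu\cdot h$, together with the multi-affinity of $P$, gives

$$v\cdot\partial_Eh(\xi)=\sum_{C\subseteq A}\ \sum_{F\subseteq E\setminus C}(-1)^{|F|}\,c_C\,\partial_{E\setminus F}J_{C\cup F}(\xi).$$

There are at most $4^D$ terms, of three kinds:

1. The term with $C=C_0$ and $F=E$ has absolute value $c_0$.
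2. Any other term with $C\cup F=A$ has $C\supsetneq C_0$. By (6) its absolute value is at most $\gamma c_0/\Lambda=4^{-D-1}c_0$.
3. A term with $C\cup F\ne A$ has absolute value at most $\Lambda^Dc_0\gamma\theta=4^{-D-1}c_0$, again by (6).

Hence $|v\cdot\partial_Eh(\xi)|\ge3c_0/4$. The last bound of (6) now gives

$$\|v\|\ge\tfrac34(2\Lambda)^{-D}\mu/\gamma\ge\mu\theta\ge\tau.$$

So $A$ is a $\tau$-witness at $\xi$, and so is any fixed subset of size $d$. □

Let $\rho=\eta(2m)^{-D-2}$. We denote by $\mathcal D(k,d,\varepsilon)$ the distribution of $p+\rho\xi$, where $p$ is a random center and $\xi$ is random in $\Omega^k$. It does not depend on $\phi$. Define $\tau(d,\varepsilon)=\rho^{2D+2}\theta^{2D+3}$. Note that $\log R(d)$ and $\log(1/\tau(d,\varepsilon))$ are bounded by polynomials in $d$, $\log m$, and $\log(1/\varepsilon)$.

**Theorem 9.** *Under the hypotheses of Lemma 7, let $\tau=\tau(d,\varepsilon)$ and draw $x$ from $\mathcal D(k,d,\varepsilon)$. With probability at least $\tau$, there is a $\tau$-witness of size $d$ for $\Psi$ at $x$.*

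*Proof.* Fix a center $p$ satisfying the conclusion of Lemma 7. Consider the matrix whose rows are the $\partial_C\Psi(p)$, $|C|\le D$, written as vectors. It has at most $(2m)^D$ rows, and its squared singular values from the $6m^d$-th onwards sum to at least $\eta^2/2$. So the $6m^d$-th singular value is at least $\sigma_0=\frac12\eta(2m)^{-D/2}$. Let $W$ be spanned by the first $6m^d$ right singular vectors.

By Fact 3, replacing $p$ with $p+\rho\xi$ changes the matrix by at most $2m\rho(2m)^{D/2}\le\sigma_0/2$ in norm. Put $P(\xi)=\Psi(p+\rho\xi)$, so that $\partial_CP(\xi)=\rho^{|C|}\partial_C\Psi(p+\rho\xi)$. These vectors have norm at most 2, and (4) holds with $\sigma=\rho^D\sigma_0/2$.

Lemma 8 gives a $\tau'$-witness for $P$ with probability at least $\tau'=\sigma^2\theta^{2D+3}$. As $\rho\le1$, it is also a $\tau'$-witness for $\Psi$ at $p+\rho\xi$. Since $\rho\le\sigma_0/2$, we have $\tau'\ge\tau$.

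To account for the choice of $p$, recall that the proof of Lemma 8 gives the stronger probability bound $\mu^2/12\ge\sigma^2\theta^{2D+2}/12\ge\tau/(12\theta)$. The total probability is therefore at least $\eta\tau/(12\theta)$. This is at least $\tau$, because $12\theta\le2^{-D}\le\eta$. □

## 5 Finding a Split

In this section we give the procedure required by Theorem 5. We first show that a witness constrains the sets at which the rank can be low.

We regard an array indexed by the subsets of a set $I$ as a function of $|I|$ two-valued variables. Call $S\subseteq I$ *$(q,\zeta)$-light* for an array $M$ if $M$ is entrywise within $\zeta$ of an array of rank at most $q$ at $S$. Here $q\ge1$. The empty set is light, and so is the complement of a light set. The first step of the next proof is an approximate form of a rank inequality from [7].

**Lemma 10.** *If $\ell$ is a power of two, the symmetric difference of $\ell$ sets that are $(q,\zeta)$-light is $(q^{\ell^2},(3q)^{\ell^2}\zeta)$-light.*

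*Proof.* Let $S$ and $T$ be $(q,\zeta)$-light, with approximating arrays $M'$ and $M''$. We show that $S\cap T$ is $(q^2,3q\zeta)$-light. View both arrays as matrices at $S$. Among the columns of $M'$, choose a basis $M'(\cdot,y_i)$ of its column space with maximum volume. By Cramer's rule, $M'(x,y)=\sum_ic_i(y)M'(x,y_i)$, with at most $q$ terms and $|c_i(y)|\le1$.

The array $\sum_ic_i(y)M''(x,y_i)$ is entrywise within $\zeta+2q\zeta\le3q\zeta$ of $M$. Each $M''(\cdot,y_i)$ is a sum of $q$ products of a function of $S\cap T$ and a function of $S\setminus T$. So this array has rank at most $q^2$ at $S\cap T$.

Using complements, a symmetric difference of two sets takes two rounds of intersections, and one of $\ell$ sets takes $2\log\ell$ rounds. By induction, the sets obtained after $i$ rounds are $(q^{2^i},(3q)^{2^i-1}\zeta)$-light. □

We need two standard properties of von Neumann entropy. Let $\varrho$ be a positive semidefinite operator of trace 1 on $(\mathbb C^2)^{\otimes A}$. For $T\subseteq A$, let $\varrho_T$ be its partial trace over $A\setminus T$, and let $H(T)$ be the Shannon entropy of the eigenvalues of $\varrho_T$.

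**Fact 11.** [2, 16] *For $u\notin T$, the increment $H(T\cup\{u\})-H(T)$ lies in $[-1,1]$. It does not increase when $T$ is enlarged within $A\setminus\{u\}$.*

A set *separates* two elements if it contains exactly one of them.

**Lemma 12.** *Let $A,B$ be disjoint nonempty sets. Let $M$ be an array indexed by the subsets of $A\cup B$ whose matrix at $A$ has $\tau$-independent columns. Let $\Delta>0$, let $\ell\ge\Delta^{-1}\ln(4|A|)$ be a power of two, and suppose that*

$$|B|>8(\ell^2\log q+2)^2,\qquad\zeta\le\tau\,2^{-|A|-|B|}(3q)^{-\ell^2}.$$

*Then, under any distribution on $(q,\zeta)$-light sets, some $u\in A$ and $v\in B$ are separated with probability less than $\Delta$.*

*Proof.* Let $\varrho$ be $2^{-|B|}$ times the orthogonal projection onto the column space. Then $H(A)=|B|$. Order $A$, and let $\omega_u$ be the increment of $H$ when $u$ is added to the set of its predecessors. Write $\omega(T)=\sum_{u\in T}\omega_u$. By Fact 11,

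$$|\omega_u|\le1,\qquad\omega(A)=|B|,\qquad\omega(T)\le H(T)\ \text{ for all }T\subseteq A.$$

Let $S$ be $(q^{\ell^2},(3q)^{\ell^2}\zeta)$-light. We claim that

$$\big|\,\omega(A\cap S)-|B\cap S|\,\big|\le\ell^2\log q+2. \tag{7}$$

Let $M'$ be the approximating array. Its columns lie in $W\otimes(\mathbb C^2)^{\otimes(A\setminus S)}$, where $W$ is spanned by one vector for each of the $q^{\ell^2}$ terms of $M'$ and each assignment to $B\cap S$.

A unit vector in the column space of $M$ has the form $Mc$ with $\|c\|\le1/\tau$. Its squared distance from $M'c$ is at most $\|M-M'\|^2/\tau^2\le2^{-|A|-|B|}\le1/|A|$. Averaging over an orthonormal basis of the column space shows that $\varrho_{A\cap S}$ has trace at least $1-1/|A|$ on $W$.

So the eigenvalues of $\varrho_{A\cap S}$ beyond the first $q^{\ell^2}2^{|B\cap S|}$ sum to at most $1/|A|$, and there are at most $2^{|A|}$ of them. Splitting the eigenvalues into these two groups gives

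$$\omega(A\cap S)\le H(A\cap S)\le1+\big(\ell^2\log q+|B\cap S|\big)+1.$$

This is one half of (7). The same inequality for the complement of $S$, together with $\omega(A)=|B|$, gives the other half.

Now let $\delta(u,v)$ be the separation probability under the given distribution, and suppose that $\delta\ge\Delta$ on $A\times B$. Draw $\ell$ independent sets, replace each independently by the empty set with probability $1/2$, and let $S$ be their symmetric difference. Let $\chi$ be $1$ on $S$ and $-1$ elsewhere. Then $\mathbb E\,\chi(u)\chi(v)=(1-\delta(u,v))^\ell$. This is nonnegative for all pairs, and at most $1/(4|A|)$ on $A\times B$. Consider

$$Z=\sum_{u\in A}\omega_u\chi(u)-\sum_{v\in B}\chi(v)=2\big(\omega(A\cap S)-|B\cap S|\big).$$

The square of the second sum has mean at least $|B|$, so

$$\mathbb E\,Z^2\ge|B|-\frac{2|A||B|}{4|A|}=\frac{|B|}2.$$

But Lemma 10 and (7) give $Z^2\le4(\ell^2\log q+2)^2<|B|/2$ for every outcome, a contradiction. □

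The last ingredient is the region-growing argument of Leighton and Rao [15], in the following form.

**Lemma 13.** *Let $m>16$ and $\Delta=1/(50\lceil\log m\rceil)$. Let $\delta$ be a pseudometric on $V$ with values in $[0,1]$ and with $\sum_v\delta(u,v)\ge m/3$ for every $u$. In polynomial time one can find sets $X,Y$ of size $\lceil m/8\rceil$ such that $\delta>\Delta$ on $X\times Y$.*

*Proof.* The hypothesis implies that a ball of radius $1/9$ has at most $3m/4$ points. While points remain, pick one, and let $B_j$ consist of the remaining points within distance $j\Delta$ of it. Take the least $j\ge0$ with $|B_{j+1}|\le\frac87|B_j|$, declare $B_j$ a cluster, and remove $B_{j+1}$. Since $j\le\log_{8/7}m<5.2\log m$, the cluster has radius less than $1/9$.

Different clusters are at distance greater than $\Delta$, and together they contain at least $7m/8$ points. Collect clusters in order of decreasing size until they contain at least $m/8$ points. They then contain at most $3m/4$ points, so the other clusters contain at least $m/8$. Choose $X$ and $Y$ within these two groups. □

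**Theorem 14.** *There is an algorithm that, given $r\ge2$, $\varepsilon\in(0,1)$, and membership queries to a function of tree rank at most $r$ on $m>16$ variables, finds an $(R,\varepsilon)$-split with probability at least $1-\varepsilon$. Both $R$ and the running time are at most $2^{\mathrm{polylog}(mr/\varepsilon)}$.*

*Proof.* Let $q=r^4$, take $\Delta$ from Lemma 13, and let $\ell$ be the least power of two with $\ell\ge\Delta^{-1}\ln(4m)$. Define, in this order,

$$d_2=\lfloor8(\ell^2\log q+2)^2\rfloor+1,\qquad d_1=\lfloor\log R(d_2)\rfloor+1,\qquad R=R(d_1),\qquad K=2d_1+d_2,$$

$$\tau_1=\tau(d_1,\varepsilon/2),\qquad c=2^{-d_1}/3,\qquad\varepsilon_2=(c\tau_1)^2,\qquad\tau_2=\tau(d_2,\varepsilon_2),\qquad\zeta=\tau_2\,2^{-K}(3q)^{-\ell^2}.$$

Then $K$ and the logarithms of $R$, $1/\tau_1$, $1/\tau_2$, and $1/\zeta$ are all at most $\mathrm{polylog}(mr/\varepsilon)$.

*Probes.* Let $X,Y$ be disjoint sets of size $\lceil m/8\rceil$. A *probe* for this pair chooses a random assignment $z$ to the other variables and considers

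$$G(a,a',b,b')=f_z(a,b)\,f_z(a,b')\,f_z(a',b)\,f_z(a',b').$$

The variables of $G$ are two copies of each variable in $X\cup Y$, at most $m$ in all. The probe draws $x$ from $\mathcal D(|X|,d_1,\varepsilon/2)$ and, independently, $y$ from $\mathcal D(2|Y|,d_2,\varepsilon_2)$. For each set $I$ of at most $K$ variables of $G$, it defines the array

$$M_I(C)=\partial_CG(x,\bar x,y),\qquad C\subseteq I.$$

Here $\bar x$ is the complex conjugate of $x$, and $y$ is substituted for $(b,b')$.

The probe estimates every entry to within $2^{-K-1}\zeta$. To do so, it samples points of the cube with probabilities proportional to the absolute values of the coefficients in (1). This is a product distribution. By Fact 3, the resulting unbiased estimator has absolute value at most 3, and each sample takes four membership queries. By Hoeffding's inequality, $O(4^K\zeta^{-2}\log(1/\beta))$ samples give failure probability $\beta$. It is enough to compute the factors in (1) to $O(K+\log(m/\zeta))$ bits.

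Let $U(I)\subseteq V$ be the set of variables that have a copy in $I$. For $S\subseteq V$, let $S_I$ be the set of copies in $I$ of elements of $S$. The probe *rejects* $(I,S)$ if the matrix of the estimated array at $S_I$ has more than $q$ singular values exceeding $\zeta/2$. When the estimates are accurate, the estimation error has norm at most $\zeta/2$, and so:

- if $M_I$ has rank at most $q$ at $S_I$, then $(I,S)$ is not rejected;
- if $(I,S)$ is not rejected, then $S_I$ is $(q,\zeta)$-light for $M_I$.

*The algorithm.* For each $U\subseteq V$ with $|U|\le K$, maintain a list $\mathcal L_U$, initially containing all subsets of $U$. The lists have fewer than $N=(4m)^K$ entries in total. Repeat the following round.

1. Find numbers $\delta(u,v)$ and a probability distribution $\nu_U$ on each $\mathcal L_U$ such that
$$\delta(u,v)=\Pr_{S\sim\nu_U}[S\text{ separates }u,v]\quad(u,v\in U),\qquad\sum_{v\in V}\delta(u,v)\ge m/3\quad(u\in V).$$
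This is a linear program with local distributions, in the style of [21]. If it is infeasible, return an arbitrary pair.
2. Since $K\ge3$, the function $\delta$ is a pseudometric. Obtain $X,Y$ from Lemma 13.
3. Make $\lceil2(\varepsilon\tau_1\tau_2)^{-1}\ln(2N/\varepsilon)\rceil$ independent probes for $X,Y$. Whenever one of them rejects a pair $(I,S)$ with $S\in\mathcal L_{U(I)}$, delete $S$ from that list.
4. If nothing was deleted in this round, return $X,Y$.

There are at most $N$ rounds. Choose $\beta$ so that all estimates are accurate with probability at least $1-\varepsilon/2$. The running time is then as claimed.

*Feasibility.* By Fact 2, $f$ has rank at most $r$ at a set $S^\star$ with $m/3\le|S^\star|\le2m/3$. So each of the four factors of $G$ has rank at most $r$ at the set of copies of elements of $S^\star$. Thus $G$ is a sum of at most $q$ products $gh$, where $g$ depends on these copies and $h$ on the others. Extending and differentiating act separately on $g$ and $h$, so every $M_I$ has rank at most $q$ at $S^\star_I$.

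With accurate estimates, $S^\star\cap U$ therefore stays in $\mathcal L_U$ for every $U$. The point masses on these sets solve the linear program in every round.

*Correctness.* Suppose that the pair $X,Y$ of some round is not an $(R,\varepsilon)$-split. Call a probe *successful* if there are a set $A$ of $2d_1$ copies from $X$ and a set $B$ of $d_2$ copies from $Y$ such that the matrix of $M_{A\cup B}$ at $A$ has $\tau_2$-independent columns. We show that a probe is successful with probability at least $\varepsilon\tau_1\tau_2/2$, by applying Theorem 9 once on each side.

Since $\mathrm{res}_R(f_z)\le1$, with probability at least $\varepsilon/2$ we have $\mathrm{res}_R(f_z)\ge\varepsilon/2$. Fix such a $z$. Theorem 9 then applies to the map $\phi$ of (2). For boolean $b,b'$, let $\Gamma(\cdot\,;b,b')$ be the multi-affine extension of $a\mapsto f_z(a,b)f_z(a,b')$. The entries of $\Psi$ are $2^{-|Y|}\Gamma(\cdot\,;b,b')$. So, with probability at least $\tau_1$ over $x$, there is $A_0\subseteq X$ of size $d_1$ such that

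$$\mathbb E_{b,b'}\Big|\sum_{C\subseteq A_0}\lambda_C\,\partial_C\Gamma(x;b,b')\Big|^2\ge\tau_1^2\|\lambda\|^2\qquad\text{for all }\lambda. \tag{8}$$

Fix such $x$ and $A_0$, and define

$$\phi'(b,b')=c\,\big(\partial_C\Gamma(x;b,b')\big)_{C\subseteq A_0}.$$

Fact 3 gives $\|\phi'\|\le1$. Let $\Psi'$ be the multi-affine extension of $\phi'\phi'^*$. By (8), all $2^{d_1}>R(d_2)$ eigenvalues of $\Psi'(0)$ are at least $\varepsilon_2$, so Theorem 9 applies again. With probability at least $\tau_2$ over $y$, there is a $\tau_2$-witness $B$ of size $d_2$ for $\Psi'$ at $y$.

Let $A$ consist of both copies of $A_0$. The polynomial $\Gamma$ has real coefficients, and $G=\Gamma(a;b,b')\,\Gamma(a';b,b')$ for boolean $b,b'$. Hence, for $E\subseteq B$, the $(C,C')$ entry of $\partial_E\Psi'(y)$ equals

$$c^2\,\partial_C\,\partial_{C'}\,\partial_E\,G(x,\bar x,y),$$

with $C$ taken in the first copy and $C'$ in the second. Up to the factor $c^2\le1$, the matrices $\partial_E\Psi'(y)$ are thus the columns of $M_{A\cup B}$ at $A$. So the probe is successful.

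It follows that, except with probability $\varepsilon/2$, every round whose pair is not a split contains a successful probe. Suppose that such a round has accurate estimates and deletes nothing, and put $I=A\cup B$. If $S$ is drawn from $\nu_{U(I)}$, then $S_I$ is always $(q,\zeta)$-light for $M_I$. By step 2, it separates each pair in $A\times B$ with probability greater than $\Delta$. This contradicts Lemma 12. So, with probability at least $1-\varepsilon$, the pair returned is an $(R,\varepsilon)$-split. □

## 6 Learning Obdds with an Unknown Ordering

We now combine Theorems 5 and 14 and pass from the uniform distribution to product distributions.

**Theorem 15.** *There is a randomized algorithm that receives $r\ge2$, $\varepsilon\in(0,1)$, a product distribution on $\{\pm1\}^m$, and membership queries to a boolean function of tree rank at most $r$. It runs in time $2^{\mathrm{polylog}(mr/\varepsilon)}$. With probability at least $9/10$, it outputs a circuit whose error under that distribution is at most $\varepsilon$.*

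*Proof.* Consider first the uniform distribution. For any $\varepsilon_1\in(0,1)$, use the procedure of Theorem 14 in Theorem 5, with accuracy parameter $\varepsilon_1m^{-50}$. This gives expected error at most $\varepsilon_1$ in time $2^{\mathrm{polylog}(mr/\varepsilon_1)}$.

For a product distribution, put $\varepsilon_1=\varepsilon/20$ and $k=\lceil\log(m/\varepsilon_1)\rceil$. Replace the $i$-th variable by a block of $k$ new bits. The block encodes the value 1 when, read as a binary number, it is less than $\lfloor2^k\Pr[x_i=1]\rfloor$, and it encodes $-1$ otherwise. Uniform blocks induce a distribution within total variation distance $\varepsilon_1$ of the given one.

The composed function has tree rank at most $\max(r,3)$. To see this, replace each leaf of the variable tree by the tree of prefixes of its block, most significant bit first. At an old node, the new matrix only repeats rows and columns of the old one. At a prefix of a block it has at most three distinct rows, according to whether the prefix is smaller than, equal to, or larger than that of the threshold.

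Learn the composed function under the uniform distribution, with expected error at most $\varepsilon_1$. For each original variable and each of its two values, choose a random block encoding that value (any block, if there is none). The final circuit replaces each input value by its chosen block and applies the learned hypothesis. If the input follows the induced distribution, the resulting string is uniform over the choice of input and blocks. So the expected error under the given distribution is at most $2\varepsilon_1=\varepsilon/10$. Markov's inequality completes the proof. □

The error of a hypothesis can be estimated with membership queries. So the confidence can be amplified by repetition, and an unknown $r$ can be handled by doubling. Using Fact 2 we obtain:

**Corollary 16.** *A function on $m$ variables that has an obdd of size $n$ under some unknown ordering can be learned from membership queries, to error $\varepsilon$ under any given product distribution, in time $2^{\mathrm{polylog}(nm/\varepsilon)}$.*

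The same algorithm covers representations that are more succinct than obdds.

**Corollary 17.** *The bound of Corollary 16 also holds for structured d-DNNFs and sentential decision diagrams of size $n$ with an unknown variable tree. An arbitrary boolean function of $k$ obdds of size $n$ with a common unknown ordering can be learned in time $2^{\mathrm{poly}(k,\log(nm/\varepsilon))}$.*

*Proof.* At each node of its variable tree, the matrix of a structured d-DNNF of size $n$ is the indicator of a disjoint union of $O(n)$ rectangles [6]. So it has rank $O(n)$. Sentential decision diagrams are structured d-DNNFs. For a function of $k$ obdds, a row at a prefix is determined by the $k$ nodes reached, so the tree rank is at most $n^k$. □

We do not know whether the running time in Corollary 16 can be made polynomial. Nor does the proof extend to general read-once branching programs, since it uses one set $S^\star$ that serves for all inputs.
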